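\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Validity Bound\\ for Conformal Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) intervals are conditionally valid if a Normalizing Flow makes the conformity scores independent of the inputs. The main theorem of \citet{colombo2024} bounds the coverage lost when the flow is an $\epsilon$-perturbation of an exact one. Its proof combines a maximal coupling with a first-order expansion of the inverse flow.

We prove the bound by differentiating one exact identity and applying the triangle inequality. The result is two-sided, non-asymptotic, and does not contain the supremum of the input density, which multiplies the original bound. It implies the original bound whenever that supremum is at least one. For each smaller value, we show that the original bound is false.
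\end{abstract}

\section{Introduction}
\label{section introduction}
An instrument can be accurate on average and still be biased over part of its range. The same is true of a Prediction Interval (PI). In a regression problem with attribute $X\in{\cal X}$ and label $Y\in{\mathbb R}$, a PI may contain the label with the required probability, $1-\alpha$, while missing it too often at particular inputs. The average guarantee is called \emph{marginal} validity, and its input-by-input version \emph{conditional} validity.

Conformal Prediction (CP) turns any point predictor, $f$, into marginally valid PIs by ranking its errors, $A=|Y-f(X)|$, on a calibration set \citep{papadopoulos2002,vovk2005}. Informative PIs with conditional validity require assumptions on the data \citep{vovk2012,lei2014}. \citet{colombo2024} proposed ranking transformed errors, $b(A,X)$, where $b$ is a Normalizing Flow (NF) trained to make them independent of $X$. Theorem 2.7 of that paper, its main result, estimates the conditional coverage when the training is imperfect.

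\subsection{Outline}
\label{section outline}
Let $b$ be an exact NF, so that $B=b(A,X)$ is uniform on $[0,1]$ and independent of $X$, and let $\hat b=(1-\epsilon)b+\epsilon\delta$ be the trained one. Write $c(x)$ for the coverage obtained with $\hat b$ at the test input $x$, and $\kappa=\lceil(N+1)(1-\alpha)\rceil/(N+1)$ for the nominal coverage with $N$ calibration samples. The claim of \citet{colombo2024} is
\begin{align}
\label{original}
c(x)\ \geq\ \kappa-\tfrac12 d_{\rm TV}(P_B,P_{\tilde B})\ \geq\ \kappa-\epsilon SL+o(\epsilon^2).
\end{align}
Here $\tilde B$ is a calibration score moved to the scale of the test input, $S=\sup p_X$ is the supremum of the input density, and $L=L_\delta L_{b^{-1}}$ is the product of the Lipschitz constants of $\delta$ and $b^{-1}$. Section \ref{section theory} gives the definitions and explains how we read the printed statement.

The original argument invokes the conditional validity of exact flows, constructs a maximal coupling, expands $\hat b^{-1}$ in $\epsilon$, and estimates the Jacobian of a composition of four maps. We ask,
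\begin{center}
\emph{Can both inequalities be obtained directly from the definition of $\hat b$?}
\end{center}
They can, if different inputs are compared at the same value of the \emph{trained} score. Let $q_z$ be the density of $\hat b(A,X)$ given $X=z$. Differentiating the definition of $\hat b$ with respect to that score gives
\begin{align}
\label{key}
|1-(1-\epsilon)q_z|\leq\epsilon L q_z .
\end{align}
The right side integrates to $\epsilon L$. All the functions $(1-\epsilon)q_z$ are therefore within $L^1$ distance $\epsilon L$ of the same constant, and within $2\epsilon L$ of each other. The coverage gap is at most half the $L^1$ distance between $q_x$ and the average of the $q_z$, hence at most $\epsilon L/(1-\epsilon)$.

\subsection{An example}
\label{section example}
The factor $S$ is missing from our bound for a reason. A change of units for $X$ makes $S$ arbitrarily small and leaves the coverage as it was.

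Let $X\sim{\rm Uniform}([-\lambda,\lambda])$ and $Y\sim{\rm Uniform}([-1,1])$ be independent, and let $f=0$. Then $A=|Y|$ is uniform on $[0,1]$ and $b(a,z)=a$ is exact. Choose
\begin{align*}
\delta(a,z)=a+\frac z\lambda\,a(1-a),\qquad\text{i.e.}\qquad
\hat b(a,z)=a+\epsilon\,\frac z\lambda\,a(1-a).
\end{align*}
For $\epsilon<1$, this is a smooth flow onto $[0,1]$, with $L=2$ and $S=1/(2\lambda)$. Take $N=99$ and $\alpha=0.1$. The threshold of the exact flow, $Q_B$, is the 90th smallest of 99 uniform variables and has the ${\rm Beta}(90,10)$ distribution. Lemma \ref{lemma sharp} below gives
\begin{align*}
\lim_{\epsilon\to0}\frac{\kappa-c(x)}{\epsilon}
=\frac x\lambda\,{\rm E}\big(Q_B(1-Q_B)\big)=\frac x\lambda\cdot\frac{9}{101}.
\end{align*}
The limit exceeds $0.04$ for $x\geq\lambda/2$, that is, for a quarter of the test inputs. With $\lambda=50$, however, \eqref{original} would require it to be at most $SL=0.02$.

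\section{Theory}
\label{section theory}
Throughout, $(X,Y)$ and $(X_n,Y_n)$, $n=1,\dots,N+1$, are i.i.d. The first $N$ indexed pairs are used for calibration and the last for testing. The predictor and the flows are fixed measurable functions, e.g.\ fitted on separate data. The scores $A=|Y-f(X)|$ and $A_n=|Y_n-f(X_n)|$ lie in an interval ${\cal A}$. The space ${\cal X}$ is arbitrary, except that statements involving $S$ assume $X$ has a bounded Lebesgue density, $p_X$. All proofs are in Section \ref{section proofs}.

\subsection{Normalizing Flows}
Write $b_z=b(\cdot,z)$, and similarly for other functions on ${\cal A}\times{\cal X}$. We call $b$ a \emph{flow} if every $b_z$ has a positive continuous derivative and the range $b_z({\cal A})$ does not depend on $z$.\footnote{The flows of \citet{colombo2024} are smooth, but continuity of the derivative is only a convenience. An increasing, everywhere differentiable function is the integral of its derivative \citep[Theorem 7.21]{rudin1987}. The only other use of continuity is in Corollary \ref{corollary remainder}, to show that a derivative whose modulus is at most $L$ everywhere and equal to $L$ almost everywhere is constant. This also follows from the intermediate value property of derivatives and the Denjoy--Clarkson theorem: the preimage of an open interval under a derivative is empty or has positive measure \citep{clarkson1947}.} The setting of \citet{colombo2024} is summarized by
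\begin{assumption}
\label{assumption flows}
The maps $b$ and $\hat b$ are flows, and
\begin{enumerate}
\item the range of $b$ is the unit interval, with or without its endpoints, and $B=b_X(A)$ is uniform on it given $X=z$, for every $z$,
\item for some $0<\epsilon<1$,
\begin{align}
\label{huber}
\hat b=(1-\epsilon)b+\epsilon\delta,
\end{align}
\item $\delta_z$ is $L_\delta$-Lipschitz and $b_z^{-1}$ is $L_{b^{-1}}$-Lipschitz, for every $z$.
\end{enumerate}
\end{assumption}
Let $\hat{\cal B}$ be the range of $\hat b$, which need not be the unit interval, and set $\hat B=\hat b_X(A)$. We use two compositions,
\begin{align*}
F_z=b_z\circ\hat b_z^{-1},\qquad g_z=\delta_z\circ b_z^{-1}.
\end{align*}
Given $X=z$, the event $\hat B\leq t$ is the event $B\leq F_z(t)$. Thus $F_z$ is the conditional distribution function of $\hat B$ on $\hat{\cal B}$. The function $g_z$ is differentiable by \eqref{huber}, and $|g_z'|\leq L=L_\delta L_{b^{-1}}$.

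\subsection{Quantiles and validity}
Let $n_*=\lceil(N+1)(1-\alpha)\rceil$, so that $\kappa=n_*/(N+1)$. We assume $n_*\leq N$, as otherwise the PI is ${\mathbb R}$ and its coverage is $\kappa=1$. Set $B_n=b_{X_n}(A_n)$ and $\hat B_n=\hat b_{X_n}(A_n)$, and let $Q_B$ and $Q_{\hat B}$ be the $n_*$-th smallest elements of $\{B_n\}_{n=1}^N$ and $\{\hat B_n\}_{n=1}^N$. At $X_{N+1}=x$, the PI and its conditional coverage are
\begin{align*}
C_{\hat B}&=\{y\in{\mathbb R}:|y-f(x)|\leq\hat b_x^{-1}(Q_{\hat B})\},\\
c(x)&={\rm Prob}(Y_{N+1}\in C_{\hat B}\mid X_{N+1}=x)
={\rm Prob}(\hat B_{N+1}\leq Q_{\hat B}\mid X_{N+1}=x).
\end{align*}

\subsection{Non-exact Normalizing Flows}
Fix a test input $x$. The remaining objects in \eqref{original} are
\begin{align*}
\tilde B=b_x\circ\hat b_x^{-1}\circ\hat b_X\circ b_X^{-1}(B)=F_x(\hat B),
\qquad
d_{\rm TV}(P_B,P_{\tilde B})=\int_0^1|p_B-p_{\tilde B}|,
\end{align*}
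where $p_B=1$ and $p_{\tilde B}$ are the densities of $B$ and $\tilde B$. Our main statement is
\begin{theorem}
\label{theorem main}
Under Assumption \ref{assumption flows}, for every $x\in{\cal X}$,
\begin{align}
\label{main}
|c(x)-\kappa|\ \leq\ \tfrac12 d_{\rm TV}(P_B,P_{\tilde B})\ \leq\ \frac{\epsilon L}{1-\epsilon}.
\end{align}
In particular, if $S\geq1$,
\begin{align*}
c(x)\ \geq\ \kappa-\tfrac12 d_{\rm TV}(P_B,P_{\tilde B})\ \geq\ \kappa-\epsilon SL-\frac{\epsilon^2L}{1-\epsilon}.
\end{align*}
\end{theorem}
The condition $S\geq1$ is automatic if ${\cal X}$ has volume at most one, e.g.\ if the attributes are scaled to a unit cube. In what follows, $\epsilon\to0$ means that the data distribution, $b$, $\delta$, $x$, $N$, and $\alpha$ stay fixed. The case $S<1$ is settled by
\begin{lemma}
\label{lemma sharp}
Under Assumption \ref{assumption flows},
\begin{align}
\label{limit}
\lim_{\epsilon\to0}\frac{\kappa-c(x)}{\epsilon}={\rm E}\big(g_x(Q_B)-g_X(Q_B)\big).
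\end{align}
For every $\theta\in(0,1)$, there is a smooth example with $X$ uniform on $[0,1/\theta]$, and hence $S=\theta$, in which the limit exceeds $\theta L$ on an interval of test inputs.
\end{lemma}
Hence \eqref{original} fails for every $S<1$, and the first-order term $\epsilon L$ in \eqref{main} has the best possible constant.

\subsection{The original formulation}
\label{section original}
Nothing in this subsection is needed to prove Theorem \ref{theorem main}. Its purpose is to check that the short proof loses no valid part of the original statement.

{\bf The event.}
The printed left side of \eqref{original} is ${\rm Prob}(B_{N+1}\leq Q_{\hat B})$, whereas the accompanying text and proof concern $c(x)$. We follow the proof, because the printed event compares scores on two different scales. For $\delta=b^2$, we have $\tilde B=B$ but $Q_{\hat B}<Q_B$ almost surely, so that event has probability ${\rm E}(Q_{\hat B})<{\rm E}(Q_B)=\kappa$ and violates the first inequality. The order of the four maps defining $\tilde B$ is also taken from the proof. The order in the statement would apply $b_X$ to $B$, which need not be in its domain.

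{\bf The remainder.}
In \citet{colombo2024}, $o(\epsilon^2)$ stands for discarded second-order terms, which Theorem \ref{theorem main} makes explicit. The literal meaning of the symbol is covered by
\begin{corollary}
\label{corollary remainder}
Under Assumption \ref{assumption flows}, $\frac12d_{\rm TV}(P_B,P_{\tilde B})\leq\epsilon L$ for all sufficiently small $\epsilon$. If $S\geq1$, \eqref{original} then holds with no remainder.
\end{corollary}

{\bf The distance.}
Our $d_{\rm TV}$ is the normalization required by the coupling identity in the original proof.\footnote{The other usual convention, $\sup_E|P_B(E)-P_{\tilde B}(E)|$, is half of ours. With it, the first inequality in \eqref{original} and Theorem \ref{theorem main} would bound the limit in \eqref{limit} by $L/2$, contradicting Lemma \ref{lemma sharp}.} The same symbol is also used there for the uniform distance between the joint densities,
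\begin{align*}
d_\infty=\sup_{u,z}|p_{BX}(u,z)-p_{\tilde BX}(u,z)|.
\end{align*}
That version is covered by
\begin{corollary}
\label{corollary uniform}
Under Assumption \ref{assumption flows}, if $\epsilon(1+L)<1$,
\begin{align}
\label{uniform}
\tfrac12d_\infty\leq\frac{\epsilon SL}{1-\epsilon-\epsilon L}=\epsilon SL+O(\epsilon^2),
\end{align}
and equality can occur. If ${\cal X}$ has volume at most one, then also $|c(x)-\kappa|\leq\frac12d_\infty$.
\end{corollary}
The equality case shows that a second-order remainder is unavoidable for $d_\infty$. The volume condition cannot be relaxed, since \eqref{uniform} and $\kappa-c(x)\leq\frac12d_\infty$ are incompatible in the examples of Lemma \ref{lemma sharp}.

\section{Related work}
\label{section related work}
{\bf Transformed scores.}
The perturbation model, the variable $\tilde B$, and the form of the bound are due to \citet{colombo2024}, who relates them to the non-exchangeability bounds of \citet{barber2023}. An exact flow with a uniform target is a conditional probability integral transform, the basis of distributional CP \citep{chernozhukov2021}. The rank argument for marginal validity is classical \citep{papadopoulos2002,vovk2005}.

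{\bf Conditional coverage gaps.}
The closest later work is \citet{laplante2026}. Lemma 1 there bounds the gap by the Kolmogorov--Smirnov distance between the conditional and marginal score distributions, a distance used earlier for class-conditional coverage by \citet{ding2023}. That lemma implies the first inequality in \eqref{main}. We include a one-line derivation and claim no novelty for it. When each $\hat b_z$ is a distribution function, Theorem 2 of the same paper also yields $|c(x)-\kappa|\leq2\epsilon\sup|\delta-b|$. That route restricts the range of $\hat b$, needs a further estimate to introduce $L$, and does not bound the middle term of \eqref{original}. Inequality \eqref{key} handles all three points at once, and its use is the new step here. \citet{plassier2024} control conditional coverage through the total variation error of an estimated label distribution, and \citet{plassier2025} through the error of an estimated score quantile. \citet{colombo2026} gives bounds that hold with high probability over the test input. We know of no later proof of both inequalities in \eqref{original}, and of no earlier observation that $S<1$ must be excluded.

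{\bf Image measures.}
The second inequality in \eqref{main} compares the images of the uniform distribution under nearby maps. The stability of image measures in total variation is studied in much greater generality by \citet{davydov1995,davydov2016}. We do not use those results, because increasing maps with a common range can be compared by the chain rule.

\section{Discussion and limitations}
\label{section discussion}
The proof of Theorem \ref{theorem main} uses a rank count, a change of variable, one differentiation, and the triangle inequality. It needs no coupling, no expansion in $\epsilon$, and no separate treatment of exact flows. We have not proved the printed statement verbatim, since it is false in that form. The event must be read as in its own proof, and $S$ must be at least one or be removed.

The guarantee inherits the limitations of the model. Neither $\epsilon$ nor $\delta$ is observed, and the coverage is averaged over the calibration set. A finite $L_{b^{-1}}$ also forces the errors to be bounded. This last restriction is easy to lift, because the derivation of \eqref{variation} below uses no Lipschitz constant. For example, if every $\delta_z$ is a distribution function on ${\cal A}$, it bounds the gap by $\epsilon/(1-\epsilon)$ even for unbounded errors.

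\section{Proofs}
\label{section proofs}

\paragraph{Proof of Theorem \ref{theorem main}.}
Let $q_z=F_z'>0$ and $q={\rm E}(q_X)$ be the conditional and marginal densities of $\hat B$. Integrals without limits are over $\hat{\cal B}$. The density of $\tilde B=F_x(\hat B)$ at $u=F_x(t)$ is $q(t)/q_x(t)$, and $du=q_x(t)\,dt$. Hence $d_{\rm TV}(P_B,P_{\tilde B})=\int|q_x-q|$.

\emph{First inequality.}
The scores $\hat B_1,\dots,\hat B_{N+1}$ are i.i.d.\ and have a density, so the rank of the last is uniform and ${\rm Prob}(\hat B_{N+1}\leq Q_{\hat B})=\kappa$. Let $w(t)={\rm Prob}(t\leq Q_{\hat B})\in[0,1]$. The test pair is independent of $Q_{\hat B}$, so $\kappa=\int qw$ and $c(x)=\int q_xw$. Since $\int(q_x-q)=0$,
\begin{align*}
|c(x)-\kappa|=\Big|\int(q_x-q)\big(w-\tfrac12\big)\Big|\leq\frac12\int|q_x-q|.
\end{align*}

\emph{Second inequality.}
Evaluating \eqref{huber} at $(\hat b_z^{-1}(t),z)$ gives
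\begin{align}
\label{identity}
t=(1-\epsilon)F_z(t)+\epsilon\,g_z(F_z(t)),\qquad t\in\hat{\cal B}.
\end{align}
Differentiate in $t$ and use $|g_z'|\leq L$ to get $|1-(1-\epsilon)q_z|\leq\epsilon Lq_z$. The same holds with $x$ in place of $z$, so the triangle inequality gives
\begin{align}
\label{pointwise}
(1-\epsilon)|q_x-q_z|\leq\epsilon L(q_x+q_z).
\end{align}
The right side integrates to $2\epsilon L$. Therefore $\int|q_x-q|\leq{\rm E}\int|q_x-q_X|\leq2\epsilon L/(1-\epsilon)$, which proves \eqref{main}. The last claim follows from $\epsilon/(1-\epsilon)=\epsilon+\epsilon^2/(1-\epsilon)$.
$\square$

\paragraph{Proof of Lemma \ref{lemma sharp}.}
For every $z$, the increasing map $F_z^{-1}(u)=(1-\epsilon)u+\epsilon g_z(u)$ has range $\hat{\cal B}$. The end values $g_z(0+)$ and $g_z(1-)$ are therefore independent of $z$, and the $L$-Lipschitz functions $g_z$ are uniformly bounded. It follows that $F_z^{-1}$ and $F_z$ move every point by $O(\epsilon)$, uniformly in $z$. Since $\hat B_n=F_{X_n}^{-1}(B_n)$, we get $Q_{\hat B}=Q_B+O(\epsilon)$ and $F_z(Q_{\hat B})=Q_B+O(\epsilon)$, uniformly in $z$ and in the sample. By \eqref{identity} and the independence of $X$ and $Q_{\hat B}$,
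\begin{align*}
\kappa-c(x)={\rm E}\big(F_X(Q_{\hat B})-F_x(Q_{\hat B})\big)
=\frac{\epsilon}{1-\epsilon}\,{\rm E}\Big(g_x\big(F_x(Q_{\hat B})\big)-g_X\big(F_X(Q_{\hat B})\big)\Big).
\end{align*}
Dividing by $\epsilon$ and using the Lipschitz bound on $g_z$ proves \eqref{limit}.

For the example, let $X$ be uniform on $[0,1/\theta]$, let $A$ be uniform on $[0,1]$ and independent of $X$, and take $b_z(a)=a$. Given $0<\eta<1/4$, choose a smooth $s:[0,1/\theta]\to[-1,1]$ that equals $1$ on an interval $I$ and has ${\rm E}(s(X))\leq-1+\eta$. Set
\begin{align*}
\delta_z(a)=a+\eta^{-1}s(z)h(a),\qquad
h(a)=\sqrt{\tfrac14+\eta^2}-\sqrt{(a-\tfrac12)^2+\eta^2}.
\end{align*}
Then $h(0)=h(1)=0$, $|h'|\leq1$, and $h(\frac12)\geq\frac12-\eta$. Thus $\hat b$ is a flow onto $[0,1]$ for $\epsilon<\eta$, and we may take $L=1+\eta^{-1}$ or any smaller valid constant. For $\alpha=\frac12$, $Q_B\to\frac12$ in probability as $N\to\infty$, so we can fix $N$ with ${\rm E}(h(Q_B))\geq\frac12-2\eta$. For $x\in I$, the limit in \eqref{limit} is
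\begin{align*}
\eta^{-1}\big(1-{\rm E}(s(X))\big)\,{\rm E}(h(Q_B))\ \geq\ \frac{(2-\eta)(\frac12-2\eta)}{1+\eta}\,L .
\end{align*}
The fraction tends to $1$ as $\eta\to0$, so it exceeds $\theta$ for small $\eta$.
$\square$

\paragraph{Proof of Corollary \ref{corollary remainder}.}
Let $V_z=\int_0^1|g_z'|\leq L$. The derivative of \eqref{identity} is $1-(1-\epsilon)q_z=\epsilon\,(g_z'\circ F_z)\,q_z$, a function with $L^1$ norm $\epsilon V_z$. The triangle inequality and an average over $z$ give
\begin{align}
\label{variation}
d_{\rm TV}(P_B,P_{\tilde B})\leq\frac{\epsilon}{1-\epsilon}\big(V_x+{\rm E}(V_X)\big).
\end{align}
If $V_x<L$, the right side is at most $2\epsilon L$ once $\epsilon\leq(L-V_x)/(2L)$. If $V_x=L$, then $|g_x'|=L$ almost everywhere and, by continuity, $g_x$ is affine with slope $\pm L$. No other $L$-Lipschitz function has the same end values. As noted in the previous proof, all the $g_z$ share their end values, so they all equal $g_x$. Then $F_z=F_x$ for every $z$ and the distance is zero.
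$\square$

\paragraph{Proof of Corollary \ref{corollary uniform}.}
At $u=F_x(t)$, the joint densities are $p_{BX}(u,z)=p_X(z)$ and $p_{\tilde BX}(u,z)=p_X(z)\,q_z(t)/q_x(t)$. Inserting $q_x+q_z\leq2q_x+|q_z-q_x|$ in \eqref{pointwise} gives
\begin{align*}
\Big|\frac{q_z}{q_x}-1\Big|\leq\frac{2\epsilon L}{1-\epsilon-\epsilon L},
\end{align*}
which proves \eqref{uniform}. For equality, take $A$ and $X$ independent and uniform on $[0,1]$, $b_z(a)=a$, $\delta_z(a)=(2z-1)a(1-a)$, and $x=1$. Then $S=L=1$ and $q_0(0)/q_1(0)-1=2\epsilon/(1-2\epsilon)$. Finally,
\begin{align*}
d_{\rm TV}(P_B,P_{\tilde B})\leq\int_0^1\!\!\int_{\cal X}|p_{BX}-p_{\tilde BX}|\,dz\,du\leq{\rm vol}({\cal X})\,d_\infty ,
\end{align*}
and the last claim follows from the first inequality in \eqref{main}.
$\square$

\end{document}
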